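\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\wu{\omega^{\mathrm{u}}}

\begin{document}

\title{On Buffer Wobble in Directed Bittide Networks\\
with Independent Oscillator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The elastic buffers of a bittide system must absorb the fluctuations which remain after they have been centered. We determine how these fluctuations scale with the size of a directed network. We use a sampled linear model with negligible latency, unconstrained frequency corrections, and independent Gaussian oscillator and measurement noise. Each node observes only its own buffers. The designer knows the graph and the noise statistics.

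For white frequency noise, the least achievable root-mean-square deviation of the buffers, on the worst strongly connected graph with $n$ nodes, has order $\sqrt{\log n}$. Over linear time-invariant controllers it has order $\log n$. For proportional control with a common gain, with or without reframing, it has order at least $n^{1/4}$. For a class of colored noises, the optimal order is the $\ell^2$ norm of a sequence with one entry per octave of the noise. The linear time-invariant optimum is the $\ell^1$ norm of the same sequence, to within a factor $O(\sqrt{\log\log n})$, and to within a constant for power laws.
\end{abstract}

\section{Introduction}

A bittide system keeps its processors in logical synchrony by adjusting each oscillator according to the occupancies of the local receive buffers. These buffers cost memory and latency, and they must not overflow or underflow. Lall, Ca\c{s}caval, Izzard and Spalink~\cite{center} extended the model to unidirectional links. They showed that one reset of a proportional controller, called \emph{reframing}, returns every buffer to its midpoint when the oscillator frequencies are constant.

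Real oscillators are noisy. Once the buffers are centered, their size is set by the remaining fluctuation, which~\cite{center} calls \emph{wobble}. With unidirectional links there is reason to expect it to be large. Two long chains of nodes may leave a common source and then meet. Each chain accumulates noise, neither can see the other, and the buffers at the meeting point must hold the difference. Under proportional control this difference grows as the fourth root of the length of the chains.

This paper asks how small the wobble can be made. The table gives the order of the least root-mean-square wobble on the worst strongly connected graph with at most $n$ nodes. The noise levels are fixed, and the model is the sampled linear Gaussian model of Section~\ref{sec:model}.

\begin{center}
\begin{tabular}{lccc}
\hline
 & \multicolumn{3}{c}{frequency noise}\\
controllers & white & flicker & random walk\\
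\hline
proportional or reframing, common gain & $\Omega(n^{1/4})$ & &\\
linear time-invariant & $\Theta(\log n)$ & $\Theta(\sqrt n)$ & $\Theta(n)$\\
all causal controllers & $\Theta(\sqrt{\log n})$ & $\Theta(\sqrt n)$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}

Thus white frequency noise does not force polynomial growth on any strongly connected graph. The linear controller which shows this is simple. Each node reads one designated buffer, and all nodes apply the same filter, of order $O(\log n)$. We prove that no choice of node-dependent linear time-invariant filters, of any order, improves on it by more than a constant factor in the worst case. A nonlinear controller does improve on it, and is optimal. It performs a reset at every time scale, and passes the necessary information through small steps in the clock phase. Neither controller places control data in the frames, and both reject unknown constant frequency errors.

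\section{Prior work}

The dynamics of bittide were modeled in~\cite{bms}. For bidirectional networks, \cite{res} relates the transient performance of proportional-integral control to resistance distance. Centering on directed graphs is achieved by reframing in~\cite{center}, and by pulses along a spanning tree in~\cite{rotation}. These centering results assume constant frequencies. Like~\cite{rotation}, we use a spanning subgraph chosen in advance.

The accumulation of timing noise along chains of repeaters is a classical subject~\cite{rowe}. In control it appears as network coherence~\cite{bamieh}. Lin, Fardad and Jovanovi\'c~\cite{lin} show that uniform look-ahead control of a chain of $n$ integrators gives variance of order $\sqrt n$. They report order $n^{1/4}$ for optimized static nearest-neighbor gains. Tegling, Mitra, Sandberg and Bamieh~\cite{tegling} show that on lattices one additional controller state does not improve the scaling of spatially invariant relative feedback. Our linear controller has variance $O(\log^2 n)$ on every link of every strongly connected graph, and shares no controller states between nodes.

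Gradient clock synchronization treats adversarial errors on undirected graphs, where the optimal skew between neighbors is logarithmic in the diameter~\cite{llw}. See~\cite{lenzen} for a recent refinement. The errors here are random and the links directed, and the logarithms have a different cause.

Several of our tools have earlier sources. Averaging independent clocks is standard in timekeeping. Integral constraints on analytic functions give lower bounds for vehicle strings in~\cite{seiler,middleton}. Futterman~\cite{futterman} showed that attenuation proportional to frequency forces a logarithmically varying delay, which is the effect behind our linear bounds. Signaling through the plant goes back to Witsenhausen~\cite{wits}, and Mitter and Sahai~\cite{mitter} used quantization to beat linear control by an unbounded factor. We also use bit-serial addition and sigma-delta rounding.

\section{Notation and preliminaries}

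The network is a strongly connected directed graph with $n\ge2$ nodes and no self-loops. Let $\dist(i,j)$ be the length of a shortest directed path from $i$ to $j$. The diameter $D$ is the largest such distance. For a random variable write $\norm{X}=(\mathbb{E}X^2)^{1/2}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Logarithms are natural.

Signals are indexed by integer time and vanish for $t<0$. We write $\zeta$ for the unit delay, identify causal filters with power series in $\zeta$, and let $\nabla=1-\zeta$.

For $0<\rho\le1$, the substitution $\zeta=\rho(1-s)/(1+s)$ identifies the disc $\abs\zeta\le\rho$ with the half-plane $\re s\ge0$, including $s=\infty$. For a function $\psi$ on the boundary and $x>0$, define the Poisson average
\[
\avg{\psi}_x=\frac1\pi\int_{-\infty}^\infty \psi(\ii w)\,\frac{x}{x^2+w^2}\,dw .
\]
Then $\avg\psi_1$ is the uniform mean over the circle, and $\avg\psi_x\le\avg\psi_1/x$ when $\psi\ge0$ and $x\le1$. If $f$ is analytic near the closed disc, then $\log\abs f$ is subharmonic. Regarding $f$ as a function of $s$, this gives
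\begin{equation}\label{eqn:poisson}
\log\abs{f(x)}\le\avg{\log\abs f}_x .
\end{equation}

\section{The bittide control system}\label{sec:model}

We use the linear model of~\cite{center}, with sampling and noise added. As in that paper, latencies are neglected, the frequency correction is unconstrained, and the buffer offsets are feasible, meaning that they equal the occupancies at time zero. We assume that all nodes sample at the same instants $t=0,1,2,\dots$.

\subsection{Model}

The clock phase $\theta_i$ is the sum of a free-running phase $\phi_i$ and an accumulated correction $u_i$:
\begin{equation}\label{eqn:model}
\begin{aligned}
\theta_i(t)&=\phi_i(t)+u_i(t), &\qquad u_i(t)&=\sum_{t'<t}c_i(t'),\\
\phi_i(t)&=\wu_i t+\sum_{m=1}^t h(m)\,\xi_i(t-m), &
y_{j\to i}(t)&=\theta_j(t)-\theta_i(t)+\eta_{j\to i}(t).
\end{aligned}
\end{equation}
The relative occupancy $\beta_{j\to i}-\beta^{\mathrm{off}}_{j\to i}$ of the buffer on link $j\to i$ equals $\theta_j-\theta_i$, and $y_{j\to i}$ is its measured value. The constants $\wu_i$ are arbitrary and unknown. All of the variables $\xi_i(t)$ and $\eta_{j\to i}(t)$ are independent centered Gaussians, with variances $1$ and $\nu^2\ge0$ respectively.

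The kernel $h$ describes the oscillators. We assume throughout that it is nondecreasing and concave on the nonnegative integers, with $h(0)=0$ and $h(1)>0$. The power laws $h(m)=\sigma m^\alpha$ for $m\ge1$, with $\alpha=0$, $\tfrac12$ and $1$, model white, flicker and random-walk frequency noise. Define
\[
S_1(R)=\sum_{k\ge0,\ 2^k\le R}h(2^k),\qquad
S_2(R)=\Bigl(\sum_{k\ge0,\ 2^k\le R}h(2^k)^2\Bigr)^{1/2},\qquad
\kappa=1+\frac{\nu}{h(1)} .
\]
Concavity gives $h(2r)\le2h(r)$. Hence multiplying $R\ge1$ by a constant changes $S_1$ and $S_2$ by at most a constant factor.

\begin{defn}
A \textbf{controller} chooses each $c_i(t)$ as a measurable function of the values $y_{j\to i}(t')$, $t'\le t$, on the links entering $i$. The function may depend on $i$, $t$, $h$, $\nu$ and the graph, but not on $\wu$. The controller is \textbf{linear time-invariant (LTI)} if
\[
c_i(t)=q_i(t)+\sum_{j\to i}\sum_{m\ge0}K_{j\to i}(m)\,y_{j\to i}(t-m),
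\]
where the $K_{j\to i}$ are arbitrary real sequences and the offsets $q_i(t)$ depend only on measurements up to some fixed time $t_1$. The \textbf{wobble} is
\[
W=\max_{j\to i}\ \limsup_{t\to\infty}\ \norm{\theta_j(t)-\theta_i(t)} .
\]
\end{defn}

The LTI class contains the proportional, proportional-integral and reframing controllers. The wobble counts both the mean and the variance of the relative occupancy. All of our bounds hold for every $\wu$.

We need three facts about the noise. Let $\hat h(\zeta)=\sum_m h(m)\zeta^m$.

\begin{lemma}\label{lem:noise}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] We have $(1-\zeta)^2\hat h=h(1)\,\zeta\,(1-\sum_{m\ge1}\pi_m\zeta^m)$, where $\pi_m\ge0$ and $\sum\pi_m\le1$. Hence, for finitely supported $\alpha$,
\[
\Bigl\lVert\sum_{t\ge2}\alpha_t\nabla^2\phi_i(t)\Bigr\rVert^2\le4h(1)^2\sum_t\alpha_t^2 .
\]
\item[(b)] The function $\hat h$ extends continuously to $\abs\zeta\le1$, $\zeta\ne1$, and there
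\[
\abs{\hat h(\zeta)}\le h(r)\Bigl(\frac1{\abs{1-\zeta}}+\frac2{r\abs{1-\zeta}^2}\Bigr).
\]
\item[(c)] Suppose $\lambda_0,\dots,\lambda_r$ satisfy $\sum\abs{\lambda_m}\le1$ and $\sum\lambda_m=\sum m\lambda_m=0$. Then for $t\ge r$ we have $\norm{\sum_m\lambda_m\phi_i(t-m)}^2\le9rh(r)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\ge1$ the sequence $\nabla h(m)$ is nonnegative and nonincreasing, and $\nabla h(r)\le h(r)/r$. This gives the identity in (a), and the bound follows from Young's convolution inequality.

For (b), split the series $(1-\zeta)\hat h=\sum\nabla h(m)\zeta^m$ at $m=r$. The first part is at most $h(r)$ in modulus. By summation by parts, the second is at most $2\nabla h(r)/\abs{1-\zeta}$.

In (c) the mean is zero. The coefficient of $\xi_i(t-l)$ is $\sum_m\lambda_mh(l-m)$, where $h$ vanishes at negative arguments. For $l\le2r$ it is at most $2h(r)$ in modulus. For $l>2r$, subtracting the affine function $h(l)-m\nabla h(l)$ bounds it by $r(\nabla h(l-r)-\nabla h(l))$. Each of these last quantities is at most $h(r)$, and their sum is at most $rh(r)$.
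\end{proof}

Information travels at most one link per step. To state this, let
\[
X_{j\to l}=\phi_j-\phi_l+\eta_{j\to l} .
\]

\begin{lemma}\label{lem:causal}
For any controller, $u_i(t)$ is a function of the variables $X_{j\to l}(t')$ with $t'\le t-1-\dist(l,i)$.
\end{lemma}

\begin{proof}
We have $y_{j\to i}=X_{j\to i}+u_j-u_i$. The result follows by induction on $t$.
\end{proof}

\section{Approach}

This section gives an informal summary. The proofs are in Section~\ref{sec:main}.

Over $r$ steps, one oscillator departs from a straight line by about $\sqrt r\,h(r)$. In the same time, a node on a chain can hear from $r$ oscillators. Their average departs by only $h(r)$, and relative measurements cannot detect this departure. The errors from the scales $r=1,2,4,\dots$ add in mean square, which suggests that $S_2(D)$ is the best possible wobble. To attain it, a node should follow a different average at each time scale.

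\paragraph{Linear control.}
Suppose that every node of an infinite chain uses $u=Ly$, and that $\nu=0$. A node passes on the phase of its predecessor through $T=L/(1+L)$, and adds its own noise through $E=1-T$. If $\abs T<1$ then the accumulated noise has spectrum
\[
\frac{\abs{E}^2\abs{\hat h}^2}{1-\abs T^2}=\frac{\abs{\hat h}^2}{\re F},
\qquad F=1+2L .
\]
Causality requires $F=1$ at $\zeta=0$, so the mean of $\re F$ over the circle is at most one. This is a budget which all frequencies must share. The best allocation is proportional to $\abs{\hat h}$, and it gives $S_1$ in place of $S_2$.

\paragraph{Reframing at every scale.}
A nonlinear controller can avoid this budget. If a node restricts its correction to a lattice, then its successors can separate the correction from the noise, and can also read bits from it. Two bits per step suffice to compute all of the averages. Every $r$ steps, each node resets its frequency and phase using an average of $r$ oscillators.

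\section{Main results}\label{sec:main}

\subsection{A lower bound for all controllers}

All of our lower bounds use one graph, whose in-degrees and out-degrees are at most three.

\begin{defn}
The \textbf{ladder} of length $N$ has $4N+1$ nodes. It consists of two rails $o\to a_1\to\dots\to a_N$ and $o\to b_1\to\dots\to b_N$, links $a_d\to z_d$ and $b_d\to z_d$ for $1\le d\le N$, and a return path $z_1\to\dots\to z_{2N}\to o$.
\end{defn}

The ladder is strongly connected. Since $a_d$ and $b_d$ both feed $z_d$, we have
\begin{equation}\label{eqn:rung}
\limsup_{t\to\infty}\norm{\theta_{a_d}(t)-\theta_{b_d}(t)}\le2W .
\end{equation}
By Lemma~\ref{lem:causal}, the variables $\xi_{a_j}(t-m)$ with $m\le N$ have no effect on $o$ or on the second rail up to time $t$.

\begin{thm}\label{thm:lower}
On the ladder of length $N$, every controller satisfies
\begin{equation}\label{eqn:lower}
4W^2\ \ge\ \sum_{m=1}^N\frac{h(m)^2}{m}\ \ge\ \frac18S_2(N)^2 .
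\end{equation}
\end{thm}

\begin{proof}
Fix $t\ge N$. For $m\le N$ let $I_m=\{a_{N-m+1},\dots,a_N\}$, the set of nodes from which $a_N$ can be reached in at most $m-1$ links. Add a constant $\delta$ to $\xi_j(t-m)$ for every $j\in I_m$. This changes the free-running phases only from time $t-m+1$ on. By Lemma~\ref{lem:causal}, at these times $u_{a_N}(t)$ depends only on links with both ends in $I_m$, so it is unchanged. Hence $\theta_{a_N}(t)$ increases by $h(m)\delta$, while $\theta_{b_N}(t)$ is unchanged.

The variables $\gamma_m=m^{-1/2}\sum_{j\in I_m}\xi_j(t-m)$ are independent standard Gaussians. We have shown that
\[
\theta_{a_N}(t)-\theta_{b_N}(t)=\sum_{m=1}^N\frac{h(m)}{\sqrt m}\,\gamma_m+Z,
\]
where $Z$ depends only on the components of the noise orthogonal to all of the $\gamma_m$. So $Z$ is independent of them, and \eqref{eqn:rung} gives the first inequality. For the second, the terms with $2^{k-1}<m\le2^k$ sum to at least $h(2^k)^2/8$.
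\end{proof}

Lemma~\ref{lem:causal}, and therefore this theorem, remains true if nodes may also send arbitrary messages which travel one link per step.

For comparison, we record the known fourth-root law (see~\cite{lin}) in the present model.

\begin{lemma}\label{lem:prop}
Let $h(m)=\sigma$ for $m\ge1$. On the ladder, any LTI controller of the form $c_i=q_i+k_p\sum_{j\to i}y_{j\to i}$ has $W\ge\sigma N^{1/4}/3$, whatever the gain $k_p$.
\end{lemma}

\begin{proof}
For large $t$ and $m\le N$, the coefficient of $\xi_{a_{N-j}}(t-m)$ in $\theta_{a_N}(t)-\theta_{b_N}(t)$ is the coefficient of $z^j$ in $\sigma(1-k_p+k_pz)^{m-1}$. For $z=e^{\ii\psi}$ and any real $k_p$ we have $\abs{1-k_p+k_pz}^2\ge\cos^2(\psi/2)$. By Parseval's identity, the squares of these coefficients sum to at least $\sigma^24^{1-m}\binom{2m-2}{m-1}\ge\sigma^2/(2\sqrt m)$. Summing over $m$ gives $4W^2\ge\sigma^2\sqrt N/2$.
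\end{proof}

\subsection{A linear controller for every graph}

Each node will listen to one parent. A free-running root would inject too much noise, so we use a cycle in its place.

Choose a link $j\to i$ for which $\dist(i,j)$ is largest. Together with a shortest return path, it forms a simple cycle of length $g\le2D$. Let $d(i)$ be the distance from this cycle to node $i$. On the cycle, let the parent $p(i)$ be the predecessor of $i$. Elsewhere, let it be an in-neighbor with $d(p(i))=d(i)-1$. Every link has a return path of length less than $g$, so
\begin{equation}\label{eqn:depth}
\abs{d(i)-d(j)}\le g\qquad\text{for every link } j\to i .
\end{equation}

\begin{defn}\label{defn:linear}
Let $R=2^J$ be the least power of two with $R\ge48D$. For $0\le k\le J$ let $v_k=h(2^k)+\nu$, and let $v=\sum_kv_k$ and $\epsilon_k=v_k/v$. With $s=(1-\zeta)/(1+\zeta)$, set
\[
F=b+\frac14\Bigl(\frac1s+\sum_{k=0}^J\frac{\epsilon_k}{s+2^{-k}}
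+\frac1{s+1/R}+\frac1{4Rs^2}\Bigr),
\]
where $b$ is chosen so that $F=1$ at $s=1$. The \textbf{octave controller} is $u_i=Ly_{p(i)\to i}$, with $L=(F-1)/2$.
\end{defn}

Here $3/16\le b\le1$. Since $L$ vanishes at $\zeta=0$, this is an LTI controller, and $L$ has order $J+3$. The first term in the parentheses provides proportional action, and the last provides weak integral action. Write
\[
E=\frac1{1+L}=\frac2{F+1},\qquad T=1-E,\qquad\text{so that}\qquad
1-\abs T^2=\abs E^2\re F .
\]
The binomial theorem gives
\begin{equation}\label{eqn:binom}
\abs{1-T^g}\ge\tfrac12g\abs E
\quad\text{and}\quad
\abs{1-T^m}\le4g\abs E
\qquad\text{if } g\abs E\le\tfrac12 \text{ and } 0\le m\le2g .
\end{equation}

\begin{lemma}\label{lem:stable}
In the disc $\abs\zeta\le1$, the function $E$ has no poles, and $T^g=1$ only at $\zeta=1$. At that point $E$ has a double zero.
\end{lemma}

\begin{proof}
The last statement holds because $F$ has a double pole at $s=0$. At $s=\infty$ we have $F=b>0$. Now let $\re s\ge0$ and $s\ne0$. Only the last term of $F$ can have negative real part, and it does not if $\abs{\im s}\le\re s$. If $\abs s\ge1/R$, then
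\begin{equation}\label{eqn:cancel}
\re\frac1{s+1/R}\ge\frac1{4R\abs s^2},
\end{equation}
so the preceding term compensates for it. In all these cases $\re F>0$, and so $\abs T<1$.

In the remaining case $\abs s<1/R$ and $\abs{\im s}>\abs s/\sqrt2$. The imaginary parts of the terms of $F$ all have the same sign, so $\abs{\im F}\ge\abs{\im s}/(4\abs s^2)\ge R/6$. Hence $0<\abs E\le12/R\le1/(2g)$, and \eqref{eqn:binom} shows that $T^g\ne1$.
\end{proof}

\begin{thm}\label{thm:linear}
On every strongly connected graph, the octave controller achieves $W\le C\kappa S_1(D)$. The mean of every relative occupancy tends to zero.
\end{thm}

\begin{proof}
Write $\eta_i$ for the noise on the link from $p(i)$. The closed loop is $\theta_i=T\theta_{p(i)}+E\phi_i+T\eta_i$. Iterating gives
\[
\theta_i=\sum_lG_{il}(E\phi_l+T\eta_l),\qquad
G_{il}=\begin{cases}T^{m(i,l)}&\text{if $l$ is off the cycle,}\\
T^{m(i,l)}/(1-T^g)&\text{if $l$ is on the cycle.}\end{cases}
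\]
Here $m(i,l)\le2D$ is the least $m$ with $p^m(i)=l$, and $G_{il}=0$ if there is none. For fixed $i$ these exponents are distinct.

Fix any link $j\to i$. By Lemma~\ref{lem:stable}, the differences $G_{jl}-G_{il}$ have no poles in the closed disc, since the singularity at $T=1$ is removable. The double zero of $E$ cancels the ramps $\wu_lt$, so the mean of $\theta_j-\theta_i$ tends to zero. By Parseval's identity, its variance at any time is at most the mean of $\Gamma Q$ over the unit circle, where
\[
\Gamma=\sum_l\abs{G_{jl}-G_{il}}^2,\qquad
Q=\abs E^2\bigl(\abs{\hat h}^2+\nu^2\abs L^2\bigr).
\]

For $l$ on the cycle, \eqref{eqn:depth} gives $\abs{m(i,l)-m(j,l)}\le2g$. So \eqref{eqn:binom} implies
\begin{equation}\label{eqn:gam1}
\Gamma\le C\sum_{m=0}^{2D}\abs T^{2m}\qquad\text{if } g\abs E\le\tfrac12 .
\end{equation}
If $\abs T<1$, then bounding the two rows of $G$ separately gives $\Gamma\le C(1-\abs T^2)^{-1}(1-\abs T^g)^{-1}$. Also $(1-\abs T^g)^{-1}\le1+2/(g(1-\abs T^2))$. Let $\chi$ be the indicator of $g\abs E>\frac12$. Combining these bounds with \eqref{eqn:gam1}, we obtain
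\begin{equation}\label{eqn:gam2}
\Gamma Q\le C\,\frac{\abs{\hat h}^2+\nu^2\abs L^2}{\re F}
\Bigl(1+\frac{\chi\,\abs{F+1}^2}{g\re F}\Bigr)
\qquad\text{if }\re F>0 .
\end{equation}

On the circle $s=\ii w$. Let band $0$ be $\abs w\ge1$, and for $1\le k\le J$ let band $k$ be $2^{-k}\le\abs w<2^{1-k}$. Put $r=2^k$. Band $k$ has measure at most $C/r$ on the circle. By Lemma~\ref{lem:noise}(b) and \eqref{eqn:cancel}, on this band
\[
\abs{\hat h}\le3rh(r),\qquad \abs F\le Cr,\qquad \re F\ge c\,\epsilon_kr .
\]
Moreover $\abs{F+1}\ge r/8$, so $\chi=0$ unless $r\le32g$. By \eqref{eqn:gam2}, the band contributes at most
\[
C\,\frac{v_k^2}{\epsilon_k}\Bigl(1+\frac{r}{g\epsilon_k}\mathbf 1_{r\le32g}\Bigr)
=Cv_kv+Cv^2\,\frac rg\,\mathbf 1_{r\le32g} .
\]
The sum over $k$ is at most $Cv^2$.

It remains to treat $\abs w<1/R$. There $\abs E\le2/\abs{\im F}\le8\abs w$, so \eqref{eqn:gam1} gives $\Gamma\le CD$. We also have $\re(F+1)\le R-1/(16Rw^2)$. Using this when $\abs w\le1/(8R)$, and $\abs E\le8\abs w$ otherwise, we find $\abs E\le64Rw^2$. Lemma~\ref{lem:noise}(b) gives $\abs{\hat h}\le3h(R)/(Rw^2)$, so $Q\le Cv_J^2$. This range therefore contributes at most $CDv_J^2/R\le Cv^2$. Finally $v\le\kappa S_1(R)\le C\kappa S_1(D)$.
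\end{proof}

\subsection{A lower bound for linear controllers}

We now show that the budget described above cannot be avoided by using different filters at different nodes. No stability assumption is made on the individual filters.

\begin{thm}\label{thm:linlower}
On the ladder of length $N\ge C$, every LTI controller has $W\ge c\,S_1(N/\log^2N)$.
\end{thm}

Scale so that $h(1)=1$, and let
\[
V=4W^2,\qquad M=N/\log^2N,\qquad \rho=e^{-1/M},\qquad f=\hat h/\zeta .
\]
Since $S_1(N)\le2N$, we may assume that $V\le N^2$. By \eqref{eqn:lower} and concavity, $V\ge1$ and $V\ge h(N)^2/2$. The next lemma removes the feedback through the return path.

\begin{lemma}\label{lem:trunc}
Under these assumptions there are polynomials $T_d$ and $E_d=1-T_d$, for $1\le d\le N$, with $T_d=0$ at $\zeta=0$, and positive continuous functions $P_0,\dots,P_N$ on the circle $\abs\zeta=\rho$, such that $P_0=1/N$ and, for $d\ge1$,
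\[
\abs{E_d}^2\le P_d,\qquad
\abs{T_d}^2P_{d-1}+\abs{E_d}^2\le e^{1/N}P_d,\qquad
\avg{\abs f^2P_d}_1\le8V .
\]
\end{lemma}

\begin{proof}
We begin with formal power series. Node $a_d$ has one incoming link. Let $L_d$ be its strictly causal filter from $y$ to $u$, and set $E_d=1/(1+L_d)$ and $T_d=1-E_d$. For $j\le d$ let
\[
G_{dj}=T_d\cdots T_{j+1}E_j,\qquad \Pi_d=T_d\cdots T_1=1-\sum_{j=1}^dG_{dj}.
\]
Let $t>t_1+N$. The difference $\theta_{a_d}(t)-\theta_{b_d}(t)$ is a linear combination of the variables $\xi_{a_j}(t-m)$ with $m\le N$, plus a term independent of them. These variables have not yet affected $o$, so the coefficient of $\xi_{a_j}(t-m)$ is that of $\zeta^m$ in $\hat hG_{dj}$. By \eqref{eqn:rung}, the squares of these coefficients sum to at most $V$.

Define the vector $\mathbf g_d=(\Pi_d/\sqrt N,G_{d1},\dots,G_{dd},0,\dots,0)$, with coordinates $0,\dots,N$. If $\mathbf e_d$ is the $d$th unit vector, then
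\begin{equation}\label{eqn:rec}
\mathbf g_d=T_d\,\mathbf g_{d-1}+E_d\,\mathbf e_d,\qquad \mathbf g_0=\mathbf e_0/\sqrt N .
\end{equation}
The coefficients of $f\mathbf g_d$ of degree less than $N$ have total squared norm at most
\[
V+\frac2N\bigl(Nh(N)^2+NV\bigr)\le7V .
\]
By Lemma~\ref{lem:noise}(a), $1/f=(1-\zeta)^2/(1-\sum\pi_m\zeta^m)$. The series $1/(1-\sum\pi_m\zeta^m)$ has coefficients in $[0,1]$, by induction on the degree. So the coefficients of $1/f$ are at most $4$ in modulus. Since $V\le N^2$, the coefficients of $\mathbf g_d$, $E_d$ and $T_d$ of degree less than $N$ are at most $N^C$.

Now replace $\mathbf g_d$, $E_d$ and $T_d$ by their truncations to degree less than $N$, and let $P_d=\abs{\mathbf g_d}^2$. We have $\rho^N=N^{-\log N}$. So for large $N$, on the circle $\abs\zeta=\rho$, equation \eqref{eqn:rec} holds with an error of at most $N^{-10}$. Likewise $f\mathbf g_d$ differs from its own truncation by at most $N^{-10}$, because $h(m)\le m$. This gives the third inequality.

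The first inequality holds because $E_d$ is a coordinate of $\mathbf g_d$. The identity $\Pi_d+\sum_jG_{dj}=1$ survives truncation, so $P_d\ge1/(2N)$ by the Cauchy--Schwarz inequality. The error in \eqref{eqn:rec} is therefore at most $N^{-9}\abs{\mathbf g_d}$. The two terms on its right side are orthogonal, and the second inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linlower}]
Regard all functions as functions of $s$, where $\zeta=\rho(1-s)/(1+s)$. Let $r=2^k$ with $2\le r\le M$, and put $x=1/r$. At $s=x$ we have $\zeta\ge e^{-4/r}$. The terms of $\hat h$ with $r\le m<2r$ then give
\begin{equation}\label{eqn:fx}
f(x)\ge e^{-8}\,r\,h(r).
\end{equation}
By Jensen's inequality and \eqref{eqn:poisson},
\[
\exp\avg{\log P_d}_x\le\frac{\avg{\abs f^2P_d}_x}{f(x)^2}\le\frac{8e^{16}V}{rh(r)^2}.
\]
Call a scale $r=2^k\le M$ \emph{good} if $rh(r)^2\ge32e^{16}V$. The scale $r=1$ is not good. At scales which are not good we have $h(r)\le C\sqrt{V/r}$, so they contribute at most $C\sqrt V$ to $S_1(M)$. We may thus assume that a good scale exists. At such a scale,
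\[
\avg{\log P_d}_x\le0\qquad\text{and}\qquad\abs{E_d(x)}\le\tfrac12 ,
\]
where the second bound uses \eqref{eqn:poisson}. In particular, no $T_d$ is identically zero.

Define the attenuation at node $d$ by
\[
\ell_d=\log\frac{e^{1/N}P_d}{\abs{T_d}^2P_{d-1}} .
\]
It is integrable on the circle. Lemma~\ref{lem:trunc} gives $\ell_d\ge1-e^{-\ell_d}\ge e^{-1/N}\abs{E_d}^2/P_d$, so
\begin{equation}\label{eqn:atten}
\abs{E_d}^2\le2P_d\,\ell_d .
\end{equation}
Let $\bar\ell$, $\bar P$ and $\bar E(x)$ be the averages of $\ell_d$, $P_d$ and $\abs{E_d(x)}$ over $1\le d\le N$. Set
\[
\tau_k=1+\frac1\pi\int\frac{\bar\ell(\ii w)}{4^{-k}+w^2}\,dw .
\]
This sequence is nondecreasing in $k$, and $\tau_k=1+\avg{\bar\ell}_x/x$. We bound $\bar E(x)$ from both sides at a good scale.

\emph{Lower bound.} The function $T_d(s)(1+s)/(1-s)$ is analytic, and has the same modulus as $T_d$ on the boundary. So \eqref{eqn:poisson} gives $\log\abs{T_d(x)}\le\avg{\log\abs{T_d}}_x-2x$. Also $-\log\abs{T_d(x)}\le2\abs{E_d(x)}$. Hence
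\[
4\abs{E_d(x)}\ge4x-\avg{\log\abs{T_d}^2}_x .
\]
Substitute the definition of $\ell_d$ and average over $d$. The terms $\log P_d$ telescope. Using $P_0=1/N$, $\avg{\log P_N}_x\le0$ and $x\ge1/M$, we get
\begin{equation}\label{eqn:elow}
4\bar E(x)\ge4x+\avg{\bar\ell}_x-\frac{1+\log N}{N}\ge x\,\tau_k .
\end{equation}

\emph{Upper bound.} Let $\lambda=x^2/(x^2+w^2)$. The substitution $w=x\tan\psi$ shows that $\avg{\log\lambda}_x=\avg{\log(1-\lambda)}_x=-\log4$. Apply \eqref{eqn:poisson} to $fE_d$, use \eqref{eqn:atten}, insert these two weights, and apply Jensen's inequality to each factor. The result is
\[
f(x)^2\abs{E_d(x)}^2\le32\,\avg{(1-\lambda)\abs f^2P_d}_x\,\avg{\lambda\ell_d}_x .
\]
By the Cauchy--Schwarz inequality, the same bound holds with $\bar E$, $\bar P$ and $\bar\ell$. From the definition of $\tau_k$ we have $\avg{\lambda\bar\ell}_x\le\frac43x(\tau_k-\tau_{k-1})$. Therefore
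\begin{equation}\label{eqn:eup}
f(x)^2\bar E(x)^2\le CV_k(\tau_k-\tau_{k-1}),\qquad
V_k=\frac1\pi\int\abs f^2\bar P\,\frac{x^2w^2}{(x^2+w^2)^2}\,dw .
\end{equation}
The sum of $x^2w^2/(x^2+w^2)^2$ over $x=1,\frac12,\frac14,\dots$ is at most $C/(1+w^2)$. So $\sum_kV_k\le C\avg{\abs f^2\bar P}_1\le CV$.

Combining \eqref{eqn:fx}, \eqref{eqn:elow} and \eqref{eqn:eup}, at each good scale
\[
h(2^k)^2\le CV_k\,\frac{\tau_k-\tau_{k-1}}{\tau_k^2}
\le CV_k\Bigl(\frac1{\tau_{k-1}}-\frac1{\tau_k}\Bigr).
\]
The last factors sum to at most one. By the Cauchy--Schwarz inequality, the good scales also contribute at most $C\sqrt V$ to $S_1(M)$.
\end{proof}

\subsection{A controller of optimal order}

The next result matches Theorem~\ref{thm:lower}. It bounds the phase difference between all pairs of nodes, whether or not they are adjacent.

\begin{thm}\label{thm:upper}
On every strongly connected graph there is a deterministic controller such that, for all nodes $i$ and $j$,
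\[
\limsup_{t\to\infty}\norm{\theta_i(t)-\theta_j(t)}\le C\kappa S_2(D).
\]
\end{thm}

For bounded $D$ this follows from Theorem~\ref{thm:linear}, so we assume that $D$ is large. Let $\bar\sigma=h(1)+\nu$, and note that
\begin{equation}\label{eqn:afford}
\bar\sigma\sqrt{\log D}\le C\kappa S_2(D).
\end{equation}
We first define an ideal correction. We then show that the nodes can compute its second difference almost exactly, and finally add a slow loop which prevents the errors from accumulating.

\paragraph{The ideal correction.}
Take a shortest path of length $D$, and call its last node $o$. Give its nodes the \emph{positions} $-D,\dots,0$. At $o$ attach a separate copy of a breadth-first out-tree of the whole graph, in which node $i$ has position $x(i)=\dist(o,i)$ and parent $p(i)$. The result is a tree of copies, in which each node and each link of the network occurs at most twice.

Fix a node $i$. Its copy in the out-tree has one ancestor at each position from $-D$ to $x(i)$, and we identify these ancestors with their positions. Let $X_x$ be the signal $X$ on the link from position $x-1$ to position $x$.

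We use scales $r=2^k$ for $k_0\le k\le J$. Here $2^J$ is now the largest power of two not exceeding $D/4$, and $r_0=2^{k_0}=O(\log D)$ will be chosen below. Let $m=r\lfloor x(i)/r\rfloor$ if $k<J$, and $m=0$ if $k=J$. The \emph{ensemble} of node $i$ at scale $r$ is the set of positions
\[
I_k=\{x: m-3r<x\le m-2r\}.
\]
For $k<J$ these satisfy $2r\le x(i)-x<4r$, so those ensembles are disjoint. Let $\mu_k$ be the average of the free-running phases over $I_k$. The top average $\mu=\mu_J$ is the same for every node. Define
\begin{equation}\label{eqn:Y}
Y_k=\frac1r\sum_{x'\in I_k}\ \sum_{x'<x\le x(i)}X_x=\mu_k-\phi_i+\bar\eta_k .
\end{equation}
The term $\bar\eta_k$ is a sum of the measurement noises on at most $11r$ links, with weights at most $2$.

Divide time into blocks of length $r$, with block $l$ consisting of $lr\le t<(l+1)r$. For a signal $Y$, let $\bar Y(l)$ be its mean on block $l$. Consider the straight line which takes the values $\bar Y(l-1)$ and $\bar Y(l)$ at the centers of those two blocks. For $t$ in block $l+16$, let $(\mathcal P_kY)(t)$ be the value of this line at $t$. The predictor $\mathcal P_k$ reproduces affine signals. Its weights are at most $C/r$, and it uses only samples whose age is between $15r$ and $18r$. With $\mathcal P_{J+1}=0$, define
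\[
U_i=\sum_{k=k_0}^J(\mathcal P_k-\mathcal P_{k+1})Y_k,\qquad Z_i=\phi_i+U_i-\mu .
\]

\begin{lemma}\label{lem:ideal}
Suppose $r_0\le C_1\log D$ and $D$ is large. For $t\ge CD$ we have $\norm{Z_i(t)}\le C_2\kappa S_2(D)$, where $C_2$ depends only on $C_1$. The average of $Z_i$ over $N$ consecutive such times has norm at most $\bar\sigma D^C/\sqrt N$.
\end{lemma}

\begin{proof}
From \eqref{eqn:Y}, with $\bar\eta_{k_0-1}=0$,
\[
Z_i=(1-\mathcal P_{k_0})\phi_i+\sum_{k_0\le k<J}(\mathcal P_k-\mathcal P_{k+1})\mu_k
+(\mathcal P_J-1)\mu_J+\sum_{k=k_0}^J\mathcal P_k(\bar\eta_k-\bar\eta_{k-1}).
\]
Each operator applied to a phase annihilates affine signals, so Lemma~\ref{lem:noise}(c) applies to it. Expand each $\mu_k$ into its $r$ terms. Each resulting term has variance at most $Ch(r)^2/r$. Distinct oscillators are independent, and each occurs in at most five terms. The terms of the last sum involve disjoint sets of times, and each has variance at most $C\nu^2$. Hence
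\[
\norm{Z_i(t)}^2\le Cr_0h(r_0)^2+C\sum_{k=k_0}^J\bigl(h(2^k)^2+\nu^2\bigr).
\]
There are at least $c\log D$ scales and $h$ is nondecreasing, so the first term is at most $CC_1S_2(D)^2$. This proves the first claim.

Since the operators annihilate affine signals, $Z_i(t)$ is also a linear combination of the values of $\nabla^2\phi_j$ and $\eta$, on $O(D)$ fixed nodes and links, during the last $CD$ steps. Its coefficients are at most $D^C$. After averaging over $N$ times, the squares of the coefficients sum to at most $D^C/N$. Lemma~\ref{lem:noise}(a) gives the second claim.
\end{proof}

\paragraph{Computing the correction.}
A node does not observe the signals $X_x$. It obtains what it needs as follows.

\begin{lemma}\label{lem:code}
For each $\gamma\ge1$ and all large $D$, there are $A\le C_\gamma\bar\sigma\sqrt{\log D}$, a choice $r_0\le C_\gamma\log D$, and a rule with the following property. From its measurements before time $t$, node $i$ computes a number $\tilde U_i(t)$ and selects a coset of $4A\mathbb Z$. If every node always takes $u_i(t)$ in its selected coset, then $e_i=\nabla^2(\tilde U_i-U_i)$ satisfies
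\[
\limsup_{t\to\infty}\norm{e_i(t)}\le\bar\sigma D^{-\gamma}.
\]
\end{lemma}

\begin{proof}
\emph{The channel.} Every node keeps $u_j(t)$ in $A\mathbb Z$. It sends two bits at time $t\ge1$ by prescribing $\nabla^2u_j(t)/A$ modulo $4$, which selects a coset of $4A\mathbb Z$ for $u_j(t)$. One bit is allotted to each of its copies. On a link $j\to l$, the receiver knows
\[
\nabla^2(y_{j\to l}+u_l)=\nabla^2u_j+\nabla^2X_{j\to l},
\]
and rounds this to the nearest multiple of $A$. Call the sample \emph{clean} if $\abs{\nabla^2X_{j\to l}(t)}<A/2$. From a clean sample the receiver recovers both the bits and $\nabla^2X_{j\to l}(t)$ exactly, regardless of earlier errors. For $t\ge2$ this variable is a centered Gaussian with variance at most $8\bar\sigma^2$. So a sample fails to be clean with probability at most $2\exp(-A^2/64\bar\sigma^2)$.

\emph{The data.} Using blocks of length $r=2^k$, let
\[
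\delta_k(l)=\bar Y_k(l)-2\bar Y_k(l-1)+\bar Y_k(l-2).
\]
At time $(l+16)r$, the line defining $\mathcal P_kY_k$ changes by $\delta_k(l)(t-t_c)/r$, where $t_c$ is the center of block $l-1$. The corresponding second difference for block $l$ of length $2r$ is a fixed linear combination of $\delta_k(2l-2),\dots,\delta_k(2l+1)$. Hence $\nabla^2U_i(t)$ is a linear combination, with bounded coefficients, of $O(\log D)$ numbers $\delta_k(l)$. Each of these has $t-CD\le(l+16)2^k\le t$. Node $i$ forms this combination from its estimates of the $\delta_k(l)$, and sums twice to obtain $\tilde U_i$.

By \eqref{eqn:Y}, $\delta_k(l)$ is a sum of one term for each position $x$ with $m-3r<x\le x(i)$. This term is a linear combination of the values of $\nabla^2X_x$ in blocks $l-2$, $l-1$ and $l$. Its coefficients are nonnegative, sum to at most $r^2$, and depend only on $x,k,m,l$. So the copy at position $x$ can compute the term from clean samples, and the same term serves all of its descendants.

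\emph{The transmission.} For each triple $(k,m,l)$, a word of $B$ bits travels down the tree. It passes through positions $m-3r<x<m+r$ if $k<J$, and through all positions $x>-3r$ if $k=J$. The word starts at zero. It is a signed integer modulo $2^B$, in units of $\bar\sigma D^{-\gamma-2}$. Each copy adds its own term, rounded to the nearest unit. Take the least $B$ for which the range of a word includes $\pm2D^3A$, so that $B\le C_\gamma\log D$.

The least significant bit is sent first. A copy then needs only its own term and a carry in order to forward each bit one step after receiving it. Thus a word advances one position per step, although it is $B$ bits long.

To schedule the words, say that a copy at position $x$ transmits \emph{slot} $t-x$ at time $t$. Each bit keeps its slot as it travels. Let $r_0$ be the least power of two with $r_0\ge8B$. Give scale $k$ the slots congruent to $2^{k-k_0}$ modulo $2^{k-k_0+1}$. These sets are disjoint for different $k$. Divide the slots of each scale cyclically into four classes. Each class has $r_0/8\ge B$ members among any $r$ consecutive slots. The word $(k,m,l)$ uses class $m/r$ modulo $4$, within the $r$ slots starting at $(l+1)r-(m-3r)$.

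Two words of the same scale and class have either disjoint positions or disjoint slots, so there are no collisions. Each word is sent after block $l$ has ended. It crosses at most $11r$ positions, and so is delivered by time $(l+13)r$, before it is needed.

\emph{The error.} Let $l\ge3$, and suppose all samples on the ancestral links of $i$ are clean during blocks $l-2,\dots,l+13$. Then the word does not overflow, and the estimate of $\delta_k(l)$ has error at most $\bar\sigma D^{-\gamma-1}$. This supposition fails with probability at most $CD^2\exp(-A^2/64\bar\sigma^2)$. In any case the estimate is at most $CD^3A$ in modulus, and $\delta_k(l)$ is a centered Gaussian with norm at most $CD^3\bar\sigma$.

Take $A=C_\gamma\bar\sigma\sqrt{\log D}$ with $C_\gamma$ large. By the Cauchy--Schwarz inequality, the estimation error then has norm at most $2\bar\sigma D^{-\gamma-1}$. Adding $O(\log D)$ such errors gives the result.
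\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N\ge D$ be an odd integer, to be chosen. Define the slow filter
\[
T=\Bigl(1+\frac1D-\frac1D\,\zeta^{D(N+1)/2}\Bigr)\frac{\zeta+\dots+\zeta^N}{N}.
\]
Then $T(0)=0$, $T(1)=1$ and $T'(1)=0$. So $1-T=\nabla^2H$, where $H$ is a polynomial whose coefficients have absolute sum at most $C(DN)^2$. For $m\le D$, the coefficients of $T^m$ have absolute sum at most $(1+2/D)^D\le e^2$.

Node $i$ runs the rule of Lemma~\ref{lem:code}, and computes the target
\[
u_i^*=\tilde U_i+\frac{T}{1-T}\,y_{p(i)\to i},
\]
where the second term is omitted at $o$. Write $\varepsilon_i=u_i-u_i^*$. The node chooses $u_i(t)$ to be a point of its coset nearest to $u_i^*(t)-\sum_{t'<t}\varepsilon_i(t')$. All of this depends only on its measurements before time $t$, so it defines a controller. The partial sums of $\varepsilon_i$ are at most $2A$ in modulus. Hence $\abs{\varepsilon_i}\le4A$ and $\abs{T\varepsilon_i}\le CA/N$.

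Let $\psi_i=Z_i+\varepsilon_i$ and $\tilde\theta_i=\theta_i-\mu-\nabla^{-2}e_o-\psi_i$. Then $\tilde\theta_o=0$. For $i\ne o$, the closed loop is
\[
\theta_i=(1-T)(\mu+\psi_i+\nabla^{-2}e_i)+T(\theta_{p(i)}+\eta_{p(i)\to i}),
\]
which is equivalent to
\[
\tilde\theta_i=T\tilde\theta_{p(i)}+T(\psi_{p(i)}-\psi_i+\eta_{p(i)\to i})+H(e_i-e_o).
\]
Iterate this at most $D$ times. All of the filters have finite length, so Lemmas~\ref{lem:ideal} and~\ref{lem:code} give
\[
\limsup_{t\to\infty}\norm{\tilde\theta_i(t)}
\le CD\Bigl(\frac{\bar\sigma D^C}{\sqrt N}+\frac AN+(DN)^2\bar\sigma D^{-\gamma}\Bigr).
\]
The exponent in $D^C$ does not depend on $\gamma$. First take $N$ to be of the order of a sufficiently large fixed power of $D$, and then take $\gamma$ to be a sufficiently large absolute constant. The right side is then at most $C(\bar\sigma+A)$.

Finally, $\theta_i-\theta_j=(\tilde\theta_i+\psi_i)-(\tilde\theta_j+\psi_j)$. The result follows from Lemma~\ref{lem:ideal} and \eqref{eqn:afford}.
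\end{proof}

\subsection{The scaling laws}

For each graph, take the infimum over controllers of the wobble for the worst $\wu$. Let $W_{\mathrm{opt}}(n)$ be the largest such value among strongly connected graphs with at most $n$ nodes. Define $W_{\mathrm{LTI}}(n)$ in the same way, using LTI controllers.

\begin{cor}
For every kernel $h$ as in Section~\ref{sec:model}, every $\nu\ge0$, and all $n\ge C$,
\[
c\,S_2(n)\le W_{\mathrm{opt}}(n)\le C\kappa S_2(n),\qquad
\frac{c\,S_1(n)}{\sqrt{\log\log n}}\le W_{\mathrm{LTI}}(n)\le C\kappa S_1(n).
\]
If $h(m)=\sigma m^\alpha$ with $0\le\alpha\le1$, then $W_{\mathrm{LTI}}(n)\ge c_\alpha S_1(n)$. In particular, for white frequency noise and fixed $\nu/\sigma$,
\[
W_{\mathrm{opt}}(n)=\Theta\bigl(\sigma\sqrt{\log n}\bigr),\qquad
W_{\mathrm{LTI}}(n)=\Theta(\sigma\log n).
\]
\end{cor}

\begin{proof}
The upper bounds are Theorems~\ref{thm:linear} and~\ref{thm:upper}, since $D<n$. For the lower bounds, apply Theorems~\ref{thm:lower} and~\ref{thm:linlower} with $N=\lfloor(n-1)/4\rfloor$. There are $O(\log\log N)$ scales between $N/\log^2N$ and $N$, so
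\[
S_1(N)\le S_1(N/\log^2N)+C\sqrt{\log\log N}\,S_2(N).
\]
This gives the general bound. If $\alpha=0$, then $S_1(N)\le CS_1(N/\log^2N)$. If $\alpha>0$, then $S_1(N)\le C_\alpha S_2(N)$.
\end{proof}

\section{Conclusions}

In a sampled linear model with independent Gaussian noise, we have found the optimal worst-case order of the wobble in directed bittide networks. With white frequency noise, the polynomial growth under reframing is a property of the controller and is not forced by any topology. One linear filter per node reduces it to $O(\log n)$. Nonlinear control reduces it to $O(\sqrt{\log n})$, and messages traveling one link per step would not improve this worst-case order.

The lower bounds concern the worst graph, and particular graphs may allow smaller wobble. The constructions use knowledge of the graph. We have not treated long latencies, saturating actuators, or noise which is correlated between nodes. We also leave open whether a linear time-varying controller can attain the order $\sqrt{\log n}$.

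\end{document}
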